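# Weighted Sum-Rate Maximization by Deep Unfolding: The Optimal Rate at Every Depth in Large Rayleigh Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matrix-inversion-free methods for weighted sum-rate (WSR) maximization, such as the minorization-maximization (MM) algorithm and its unfolded version MM-Net, multiply by the channel matrix and its adjoint once per layer. We determine the largest WSR that $T$ such layers can deliver. The setting is the multi-cell MIMO downlink with i.i.d. Rayleigh fading and a total power constraint per base station. The number of users grows in proportion to the number $N$ of base-station antennas, while weights, SNRs, cells and antennas per user stay bounded. The optimal WSR per antenna is asymptotically a deterministic quantity $R_T$, defined through a scalar recursion. The upper bound allows arbitrary nonlinear processing for each user and $o(N^2)$ bits of arbitrary channel-dependent parameters. A linear network whose coefficients depend only on channel statistics attains it. For one cell with unit weights and equal SNRs, $T$ layers yield at most $T/e+2$ nats per antenna at any SNR. If in addition there are at least $N$ streams, a bounded gap per antenna to the global optimum takes $\Theta(\log^2\mathrm{SNR})$ layers, where $N\to\infty$ first.**

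***Index Terms*—Weighted sum-rate maximization, minorization-maximization, deep unfolding, lower complexity bounds, massive MIMO.**

## I. INTRODUCTION

Linear beamformers are commonly designed by maximizing a weighted sum-rate (WSR), which is NP-hard in general [2]. The standard WMMSE algorithm [3] inverts a matrix of the size of the transmit array in every iteration. The minorization-maximization (MM) algorithm of [4] replaces the inversion by a projected gradient step, at the price of more iterations. Deep unfolding tries to win those iterations back by learning. Yang, Zhang and Zhao [1] let a neural network, MM-Net, predict each step size from the current curvature matrix. Related designs appear in [5], [6].

Existing convergence results do not say how much can be won. The global rates in [1], [8] measure stationarity. The rates in [7] assume a strongly concave neighborhood of an optimum, and [9] explains learned step sizes for quadratic objectives. What matters for an unfolded network is the WSR after $T$ layers. To our knowledge, the best value of this quantity has not been characterized.

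We find this value for large multi-cell MIMO systems with i.i.d. Rayleigh fading and total power constraints, under the bounds (2) below. Theorem 2 shows that a network with $T$ layers, each multiplying once by the channel and once by its adjoint, asymptotically cannot exceed a deterministic rate $R_T$ per antenna. This holds even if an unrestricted controller sees all channels and broadcasts $o(N^2)$ bits, such as step sizes, receive filters and schedules. Theorem 8 attains $R_T$ with no controller. Corollary 9 shows that $R_T$ approaches the global optimum as $T$ grows, so $R_T$ gives the fastest convergence of the true optimality gap within this class. Section V derives explicit tradeoffs between depth and SNR for one cell.

Several lines of work are close to ours. With equal entries, our recursion (5) is the continued fraction of Honig and Xiao for reduced-rank receivers [10], and its fixed point is the Tse–Hanly equation [11]. Polynomial expansion precoders [12], [13] optimize coefficients within a prescribed polynomial family. Our optimal network is a linear form of approximate message passing (AMP) [14]. The main new contribution is the matching converse.

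AMP is known to be optimal among first-order methods for certain estimation problems [15], [16]. Those results concern a bounded number of vectors and update rules independent of the matrix. The query lower bounds of [17] concern one worst-case linear system. Here, order $N$ beamformers are coupled by a nonconvex objective, and the update rules may depend on the whole channel. We use the Gaussian conditioning of [14], [18], an orthogonalization in the spirit of [16], and the multi-instance method for removing advice, known from time–space tradeoffs [19].

## II. WSR MAXIMIZATION USING UNFOLDED NETWORKS

Consider $L$ base stations (BSs) with $N$ antennas each. User $k$ is served by BS $l(k)$, has $n_k$ antennas and weight $\alpha_k\ge0$, and receives $d_k\le n_k$ streams through $W_k\in\mathbb C^{N\times d_k}$. Put $m=\sum_kn_k$.

The fading from BS $l$ to all receive antennas is $H^{(l)}\in\mathbb C^{m\times N}$, and all entries are independent $\mathcal{CN}(0,1/N)$. The rows of user $k$ form $H_k^{(l)}$. The average SNR $\rho_{k,l}\ge0$ absorbs the power budget, path loss and noise power. With $H_k=H_k^{(l(k))}$ and $\rho_k=\rho_{k,l(k)}$, the problem is

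$$
\begin{aligned}
f^\star=\max_W\ \ &f(W)=\sum_k\alpha_k\log\det\big(I+\rho_kW_k^{\mathsf H}H_k^{\mathsf H}F_k^{-1}H_kW_k\big)\\
\text{s.t.}\ \ &\sum_{k:\,l(k)=l}\|W_k\|_F^2\le N,\quad l=1,\dots,L,
\end{aligned}\tag{1}
$$

where $F_k=I+\sum_{i\ne k}\rho_{k,l(i)}H_k^{(l(i))}W_iW_i^{\mathsf H}(H_k^{(l(i))})^{\mathsf H}$. Logarithms are natural. Throughout, we assume

$$
L,\ \ n_k,\ \ \alpha_k,\ \ \rho_{k,l},\ \ m/N,\ \ N/m\ \le\ \Lambda \tag{2}
$$

for an arbitrary fixed $\Lambda$. Positive constants $c,C,c_0,C_0,\dots$ depend only on $\Lambda$. For suitable $C_0$, the event $\mathcal E=\{\max_l\|H^{(l)}\|\le C_0\}$ has probability at least $1-e^{-N}$.

We recall the MM algorithm [1], [4]. At the current point, set $Y_k=\alpha_k\rho_kF_k^{-1}H_kW_k$ and $A_l=(H^{(l)})^{\mathsf H}D^{(l)}H^{(l)}$. Here $D^{(l)}$ is block diagonal with blocks

$$\alpha_k\rho_{k,l}\big[F_k^{-1}-(F_k+\rho_kH_kW_kW_k^{\mathsf H}H_k^{\mathsf H})^{-1}\big],$$

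so $0\preceq D^{(l)}\preceq\Lambda^2I$. Blocks always correspond to users. With these coefficients frozen, the surrogate

$$
f_1(W)=\text{const}+\sum_k\big[2\Re\operatorname{tr}(Y_k^{\mathsf H}H_kW_k)-\operatorname{tr}(W_k^{\mathsf H}A_{l(k)}W_k)\big] \tag{3}
$$

satisfies $f_1\le f$, with equality at the current point. MM and MM-Net move each $W_k$ along $H_k^{\mathsf H}Y_k-A_{l(k)}W_k$ and scale down any cell that exceeds its budget. Users therefore interact only through $O(N)$ scalars per layer. This motivates the following class.

**Definition.** A *network of depth $T$, width $r\ge1$ and $B$ control bits* has a random seed independent of the channels, a controller, and one branch per user.

- The controller maps the seed and all channels to a string of $B$ bits.
- Branch $k$ is told the seed, the string, $H_k$, and all $H^{(l)}$ with $l\ne l(k)$. Write $H=H^{(l(k))}$.
- In each of $T$ layers, the branch chooses $r$ vectors and receives their products with $H$. It then chooses $r$ vectors and receives their products with $H^{\mathsf H}$. After the last layer it outputs $W_k$.

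All maps are arbitrary measurable functions of the available information, and they may depend on the parameters in (2). The *rate* of the network is $f(W)$ if $W$ is feasible, and zero otherwise.

For example, let $W_k^0=X_k+H_k^{\mathsf H}Y_k^0$, with $X$ feasible and independent of the channels, and let

$$
W_k^t=\sum_{s<t}a_s^tW_k^s+H_k^{\mathsf H}Y_k^t-H^{\mathsf H}D^tH\sum_{s<t}\tilde a_s^tW_k^s . \tag{4}
$$

The scalars $a_s^t,\tilde a_s^t$, the matrices $Y_k^t$ and the block-diagonal matrices $D^t$ may differ between cells and may be any measurable functions of all channels. This form includes MM, MM-Net, their momentum variants, and the network of [5] with each inner gradient step counted as a layer.

**Lemma 1.** *Fix $T$. Suppose that on $\mathcal E$ the coefficients in (4) have entries of modulus at most $e^{\sqrt N}$ and $W^T$ is feasible. Then some network of depth $T$, width $\max_kd_k$ and $O(N^{3/2})$ control bits has rate at least $f(W^T)-o(1)$ on $\mathcal E$.*

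*Proof.* There are $O(N)$ coefficients. On their range, $W^T$ is a polynomial in them with Lipschitz constant $e^{O(\sqrt N)}$. The controller sends each coefficient with $O(\sqrt N)$ bits, so that the branches reproduce $W^T$ within $N^{-10}$. Multiplication by $1-N^{-5}$ restores feasibility. By (3), the gradient of $f$ has norm at most $C\sqrt N$ on the feasible set, so the loss is $o(1)$. ∎

Exact inversion and Newton–Schulz steps mix the beamformers of different users through a full channel-dependent matrix. They do not count as single layers.

## III. THE LIMIT ON THE CONVERGENCE RATE

### A. The rate $R_T$

For $\omega=(q,\lambda)\in[0,\infty)^m\times(0,\infty)$, define

$$
x_0=\lambda+\frac1N\sum_jq_j,\qquad x_{t+1}=\lambda+\frac1N\sum_j\frac{q_jx_t}{q_j+x_t}. \tag{5}
$$

One may read $q_j$ as a price on interference at antenna $j$, and $\lambda$ as a price on power. Then $x_T$ will be the least cost of a unit of received signal at depth $T$.

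By induction, $x_0\ge x_1\ge\dots\ge\lambda$, and each $x_t$ is smooth, nondecreasing, concave and homogeneous of degree one in $\omega$. Hence

$$
\omega'\cdot\nabla x_T(\omega)\ge x_T(\omega'),\quad\text{with equality if }\omega'=\omega. \tag{6}
$$

Write $Q=\operatorname{diag}(q)$, $\langle D\rangle=\operatorname{tr}(D)/N$ and $M_t=x_{T-t}$, so that $M_0\le\dots\le M_T$. Put $K_t=Q(Q+M_tI)^{-1}$ for $1\le t\le T$, and $K_{T+1}=0$. With $\nu_1=1$ and $\nu_{t+1}=\nu_t\langle K_t^2\rangle$, the chain rule gives the derivatives in $q_j$ and $\lambda$:

$$
\partial_jx_T=\frac1N\sum_{t=1}^{T+1}\nu_t\big(1-[K_t]_{jj}\big)^2,\qquad\partial_\lambda x_T=\sum_{t=1}^{T+1}\nu_t. \tag{7}
$$

Let each receive antenna $j$ inherit $\alpha_j$, $\rho_{j,l}$, $\rho_j$ and $l(j)$ from its user. Call $p\in[0,\infty)^m$ *admissible* if it has at most $d_k$ nonzero entries on each user $k$. Put $S_l=\sum_{j:\,l(j)=l}p_j$. For interference levels $J_{j,l}\ge0$, let

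$$
\Phi(p,J)=\frac1N\sum_j\alpha_j\log\Big(1+\frac{\rho_jp_j}{1+\sum_l\rho_{j,l}J_{j,l}}\Big). \tag{8}
$$

A *design* consists of an admissible $p$ and prices $\omega_1,\dots,\omega_L$ with $S_l\,\partial_\lambda x_T(\omega_l)\le N$ for all $l$. Its *value* is $\Phi(p,J)$ at $J_{j,l}=S_l\,\partial_jx_T(\omega_l)$. Define

$$
R_T=\sup\{\text{value of a design}\}. \tag{9}
$$

This number does not depend on the fading.

**Theorem 2.** *For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $\Lambda$, with the following property. If*

$$(T+1)\,r\,(B+N)\le\delta N^2,$$

*then any network of depth $T$, width $r$ and $B$ control bits has rate at most $N(R_T+\varepsilon)$ with probability at least $1-(L+1)e^{-N}$.*

By Lemma 1, for fixed $T$ the bound applies to MM-Net with any step sizes up to $e^{\sqrt N}$, even if they are optimized separately for each channel realization. The order $N^2$ for $B$ is the right one: with $O(N^2\log(1/\varepsilon))$ bits, the controller can describe a solution within $\varepsilon N$ of $f^\star$.

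### B. Two auxiliary lemmas

The first lemma turns a family of cost inequalities into a design.

**Lemma 3.** *Let $0<\eta<1$, let $p$ be admissible, and let $J\ge0$ satisfy $\sum_jJ_{j,l}\le CN$. Suppose that*

$$
\sum_jq_jJ_{j,l}+\lambda N\ge S_l\,x_T(q,\lambda)-\eta N \tag{10}
$$

*for all $l$ and all $(q,\lambda)\in[\eta,1]^{m+1}$. Then some design with prices in $[\eta,1]^{m+1}$ has value at least $\Phi(p,J)-C'\eta$.*

*Proof.* Let $\omega_l$ minimize $h(\omega)=\sum_jq_jJ_{j,l}+\lambda N-S_lx_T(\omega)$ over the box. A coordinate of $\omega_l$ equals $1$ if the corresponding partial derivative is negative, and $\eta$ if it is positive. Euler's identity gives

$$-\eta N\le h(\omega_l)=\eta\sum_i(\partial_ih)_+-\sum_i(\partial_ih)_-.$$

Since $x_T$ is nondecreasing, $\sum_i(\partial_ih)_+\le\sum_jJ_{j,l}+N$. Thus, at $\omega_l$,

$$\sum_j(S_l\partial_jx_T-J_{j,l})_++(S_l\partial_\lambda x_T-N)_+\le C_1\eta N.$$

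Dividing $p$ by $1+C_1\eta$ yields a design. This lowers each logarithm in (8) by at most $C_1\eta$. Moreover, $\Phi$ is nonincreasing and $\Lambda^2/N$-Lipschitz in each $J_{j,l}$. The total loss is $O(\eta)$. ∎

Now consider one BS and write $H$ for its matrix. A *right query* asks for $Hv$, where $v$ is a unit vector orthogonal to earlier right queries. A *left query* asks for $H^{\mathsf H}u$, with the analogous condition. The vectors may depend on earlier answers, but the order of left and right queries is fixed in advance. Let $V=[v_j]$ and $U=[u_i]$ collect the queries made so far.

**Lemma 4.** *On an extended probability space, each right query generates a column of a matrix $\Xi$, and each left query a column $z_i$ of a matrix $Z$, with the following properties. Each column has i.i.d. $\mathcal{CN}(0,1/N)$ entries and is independent of everything generated before it. At all times,*

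$$
HV=\Xi+UZ^{\mathsf H}V-U\Gamma,\qquad H^{\mathsf H}U=Z+V\Xi^{\mathsf H}U-V\Gamma^{\mathsf H}, \tag{11}
$$

*where $\Gamma$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries independent of $H$. Furthermore,*

$$
z_i^{\mathsf H}v_j=\begin{cases}u_i^{\mathsf H}Hv_j,&u_i\text{ precedes }v_j,\\ \Gamma_{ij},&\text{otherwise.}\end{cases} \tag{12}
$$

*Proof.* By unitary invariance and induction, given the answers so far, $P_U^\perp HP_V^\perp$ has the law of $P_U^\perp H'P_V^\perp$ for an independent copy $H'$. Draw $\Gamma_{ij}$ independently when the later of $u_i,v_j$ is queried. Using the projections at the time of each query, define

$$
\Xi e_j=P_U^\perp Hv_j+\sum_{u_i\text{ earlier}}\Gamma_{ij}u_i,\qquad z_i=P_V^\perp H^{\mathsf H}u_i+\sum_{v_j\text{ earlier}}\overline{\Gamma_{ij}}\,v_j.
$$

The added terms fill in the missing Gaussian coordinates, which proves the claim about distributions. Equation (12) follows from orthogonality. It shows that column $j$ of $UZ^{\mathsf H}V-U\Gamma$ is the sum of $(u_i^{\mathsf H}Hv_j-\Gamma_{ij})u_i$ over the earlier $u_i$. This sum equals $Hv_j-\Xi e_j$. The second identity is symmetric. ∎

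### C. One branch

We may assume $r\ge\max_kn_k$, at the cost of a constant factor in $\delta$. Freeze the seed, the control string and the channels of the other BSs. For a user $k$ of this BS, write $H_k=E_k^{\mathsf H}H$, where $E_k$ selects its antennas.

Fix a block-diagonal $Q$ with $0\preceq Q\preceq2I$, and $\lambda\in(0,2]$. Define $x_t(Q,\lambda)$ from the eigenvalues of $Q$, and $M_t,K_t$ as before. Call user $k$ *$\varepsilon$-bad* if some $w$ in the column span of $W_k$ violates

$$
\ell^{\mathsf H}Q\ell+\lambda\|w\|^2\ge x_T(Q,\lambda)\|H_kw\|^2-\varepsilon\|w\|^2,\qquad\ell=(I-E_kE_k^{\mathsf H})Hw. \tag{13}
$$

The vector $\ell$ is the leakage to the other users.

Suppose queries $U^\circ,V^\circ$ have already been made. Call $k$ *$\theta$-fresh* if $\|E_k^{\mathsf H}U^\circ\|\le\theta$ and $\|H_kV^\circ\|\le\theta$. We run branch $k$ on top of these queries as the batches

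$$U_0,\ V_1,\ U_1,\ \dots,\ V_T,\ U_T,\ V_{T+1}$$

of $r$ new queries each. Batch $U_0$ brings the columns of $E_k$ into the left span. Batches $V_t$ and $U_t$ bring in the vectors chosen in layer $t$, and $V_{T+1}$ brings in the columns of $W_k$. Short batches are padded by a fixed rule.

**Lemma 5.** *Let $0<\theta<1$, and suppose the total number of old and new queries is at most $c_0\theta^2N$. There is an event $\mathcal G$, decided by the end of the run, whose conditional probability given the past is at least $1-e^{-c\theta^2N}$. On $\mathcal G\cap\mathcal E$, if $k$ is $\theta$-fresh, then it is not $C\theta$-bad.*

*Proof.* Let $U,V,\Gamma$, $\Xi=[\Xi_1,\dots,\Xi_{T+1}]$ and $Z=[Z_0,\dots,Z_T]$ now refer to the new queries only. For $a=(a_1,\dots,a_{T+1})$ put $\xi_t=\Xi_ta_t$. For $1\le j\le T+1$, let

$$\mathcal S_j=\operatorname{span}(HV^\circ,U^\circ,U_0,\dots,U_{j-1}).$$

This space is independent of $(\Xi_j,\dots,\Xi_{T+1})$.

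*Step 1: the event.* Let $(D_t)$ and $(D_t')$ range over the four sequences $(I)$, $(K_t)$, $(I-K_t)$ and $(Q(I-K_t))$. Let $\mathcal G$ be the event that the following hold for all $\|a\|\le1$ and all $j$:

- (a) $\|\Gamma\|\le\theta$, $\|Z\|\le1+\theta$ and $\|\Xi\|\le C$.
- (b) $\big|\Re(\sum_tD_t\xi_t)^{\mathsf H}(\sum_tD_t'\xi_t)-\sum_t\|a_t\|^2\langle D_tD_t'\rangle\big|\le\theta$.
- (c) $\|P_{\mathcal S_j}\sum_{t\ge j}D_t\xi_t\|\le\theta$.

For fixed $a$, the sums are Gaussian vectors with covariance of norm at most $C/N$, whatever $T$ is. In (b) we subtract the mean, so the Hanson–Wright inequality [20] bounds the probability of a deviation $\theta/2$ by $2e^{-c\theta^2N}$. In (c), given $\mathcal S_j$, the mean is at most $C\sqrt{c_0}\,\theta$. Gaussian concentration of norms gives the same tail there and in (a).

A $1/4$-net of the unit sphere has at most $9^{2(T+1)r}\le e^{Cc_0\theta^2N}$ points. For small $c_0$, a union bound gives the stated probability.

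*Step 2: the cost of leakage.* Take a unit vector $w$ in the span of $W_k$. Write $w=w^\circ+Va$ with $w^\circ\in\operatorname{span}V^\circ$. Put $b=Z^{\mathsf H}Va=(b_0,\dots,b_T)$ and $y=\sum_{t=1}^TU_tb_t$. The vectors $Hw^\circ$ and $U_0b_0$, the columns of $E_k$, and the contribution of $U^\circ$ to (11) all lie in $\mathcal S_1$. Hence

$$
\ell=\sum_t\xi_t+y+\kappa-U\Gamma a,\qquad\kappa\in\mathcal S_1. \tag{14}
$$

All other terms are bounded, so $\|\kappa\|\le C$.

Let $\zeta=\sum_t(I-K_t)\xi_t$. We use

$$\ell^{\mathsf H}Q\ell\ge2\Re(Q\zeta)^{\mathsf H}\ell-\zeta^{\mathsf H}Q\zeta.$$

By (a)–(c), the last two terms of (14) contribute $O(\theta)$. So does $(Q\xi_{T+1})^{\mathsf H}y$, since $y\in\mathcal S_{T+1}$.

For $t\le T$ we have $Q(I-K_t)=M_tK_t$. Therefore

$$Q\zeta-Q\xi_{T+1}=\sum_{j=1}^T\mu_jo_j,\qquad o_j=\sum_{t\ge j}K_t\xi_t,$$

where $\mu_1=M_1$ and $\mu_j=M_j-M_{j-1}\ge0$ for $j\ge2$. By (c), the part of $y$ with $t<j$ contributes $O(\theta)$ to $o_j^{\mathsf H}y$. By (b) and the orthogonality of the batches,

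$$
2\Re\,o_j^{\mathsf H}y\ge-\|o_j\|^2-\sum_{t=j}^T\|b_t\|^2-C\theta\ge-\sum_{t=j}^T\big(\|a_t\|^2\langle K_t^2\rangle+\|b_t\|^2\big)-C'\theta.
$$

Sum with weights $\mu_j$, whose total is at most $x_0\le C$, and evaluate the remaining terms by (b). For $t\le T$, the coefficient of $\|a_t\|^2$ becomes

$$\big\langle2Q(I-K_t)-Q(I-K_t)^2-M_tK_t^2\big\rangle=\langle Q(I-K_t)\rangle=M_{t-1}-\lambda.$$

For $t=T+1$ it is $\langle Q\rangle=M_T-\lambda$. Since $\|a\|\le\|w\|$,

$$
\ell^{\mathsf H}Q\ell+\lambda\|w\|^2\ge\sum_{t=1}^{T+1}M_{t-1}\|a_t\|^2-\sum_{t=1}^TM_t\|b_t\|^2-C\theta. \tag{15}
$$

*Step 3: the order of the queries.* The batches $V_1,\dots,V_j$ precede $U_j,\dots,U_T$. By (12), they contribute to $(b_j,\dots,b_T)$ only through a submatrix of $\Gamma$. So (a) gives

$$
\sum_{t\ge j}\|b_t\|^2\le\sum_{t>j}\|a_t\|^2+C\theta,\qquad j=0,\dots,T. \tag{16}
$$

Multiply (16) by $M_j-M_{j-1}$, with $M_{-1}=0$, and sum. This shows that the right side of (15) is at least $M_0\|b_0\|^2-C\theta$, and $M_0=x_T$.

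Finally, $b_0=U_0^{\mathsf H}HVa$ by (12). As the columns of $E_k$ lie in $\operatorname{span}(U^\circ,U_0)$,

$$H_kw=H_kw^\circ+E_k^{\mathsf H}U^\circ(U^\circ)^{\mathsf H}HVa+E_k^{\mathsf H}U_0b_0.$$

Freshness gives $\|H_kw\|\le\|b_0\|+C\theta$. This proves (13) with $\varepsilon=C\theta$. ∎

### D. All branches and the controller

**Lemma 6.** *For $0<\varepsilon<1$ there is $\delta(\varepsilon,\Lambda)>0$ such that the following holds whenever $(T+1)r(B+N)\le\delta N^2$. With probability at least $1-(L+1)e^{-N}$, the event $\mathcal E$ occurs and, simultaneously for all block-diagonal $0\preceq Q\preceq I$ and all $\lambda\in(0,1]$, each cell has at most $\varepsilon N$ users that are $\varepsilon$-bad.*

*Proof.* Fix a BS, and condition on the seed and the channels of the other BSs. Fix a string and a pair $(Q,\lambda)$ as in Section III-C. Give this string to the branches, whatever the controller would have sent. Choose $\theta$ so that $C\theta\le\varepsilon/2$ in Lemma 5. One branch uses $s=2(T+1)r$ queries. Put

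$$n=\lfloor c_1\theta^2\varepsilon N/s\rfloor$$

with a small $c_1\le c_0$.

After at most $n$ branches have been run, on $\mathcal E$ we have

$$\sum_k\big(\|E_k^{\mathsf H}U^\circ\|_F^2+\|H_kV^\circ\|_F^2\big)\le(1+C_0^2)ns<\theta^2\varepsilon N,$$

where the sum is over the cell. So fewer than $\varepsilon N$ users fail to be $\theta$-fresh. The output of a branch does not depend on which branches were run before it. Thus, if more than $\varepsilon N$ users are $\varepsilon/2$-bad, there is a sequence of $n$ such users, each fresh after its predecessors have been run.

For a fixed sequence, this forces $\mathcal G$ to fail $n$ times in succession. By Lemma 5, that has probability at most $e^{-c\theta^2Nn}$. There are at most $m^n$ sequences. The hypothesis gives $N/s\ge1/(2\delta)$ and $N^2/s\ge(B+N)/(2\delta)$. For small $\delta$, the probability of having $\mathcal E$ and more than $\varepsilon N$ bad users is therefore at most

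$$e^{-c\theta^2Nn/2}\le e^{-c_\varepsilon(B+N)/\delta},$$

where $c_\varepsilon>0$ depends only on $\varepsilon$ and $\Lambda$.

Put $\varepsilon'=\varepsilon/(2C_0^2+2)$. Since the blocks have bounded size, there is a set of $e^{C_\varepsilon N}$ pairs $(Q',\lambda')$ such that every $(Q,\lambda)$ in the statement satisfies

$$Q\preceq Q'\preceq Q+\varepsilon'I,\qquad\lambda\le\lambda'\le\lambda+\varepsilon'$$

for one of them. By monotonicity of $x_T$, on $\mathcal E$ a user that is $\varepsilon$-bad for $(Q,\lambda)$ is $\varepsilon/2$-bad for $(Q',\lambda')$. A union bound over these pairs and the $2^B$ strings gives probability at most $e^{-N}$ per BS, if $\delta$ is small. ∎

*Proof of Theorem 2.* Work on the event of Lemma 6 for a small $\varepsilon$, and suppose $W$ is feasible. Switch off the users with $\|W_k\|_F^2>\varepsilon^{-1/2}$. They have at most $C\sqrt\varepsilon N$ streams and total received signal power at most $CN$. By concavity of the logarithm, their rates sum to at most $CN\sqrt\varepsilon\log(1/\varepsilon)$. No other rate decreases. From now on $W$ denotes the modified point.

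For each user $k$, choose an orthonormal eigenbasis $\{\phi_j\}$ of $F_k$, indexed by its antennas, and set

$$J_{j,l}=\sum_{i\ne k,\ l(i)=l}\|\phi_j^{\mathsf H}H_k^{(l)}W_i\|^2.$$

The eigenvalues of $F_k$ are $1+\sum_l\rho_{j,l}J_{j,l}$, and $\sum_jJ_{j,l}\le C_0^2N$.

Fiedler's inequality [21] states that Hermitian matrices $F,S$ with eigenvalues $f_j,s_j$ satisfy $\det(F+S)\le\max_\pi\prod_j(f_j+s_{\pi(j)})$, where $\pi$ ranges over permutations. Let the $p_j$ of user $k$ be the eigenvalues of $H_kW_kW_k^{\mathsf H}H_k^{\mathsf H}$ in the maximizing order. Then $p$ is admissible and $f(W)\le N\Phi(p,J)$.

Given $(q,\lambda)\in(0,1]^{m+1}$, let $Q$ have blocks $\sum_jq_j\phi_j\phi_j^{\mathsf H}$. Sum (13) over the columns of all users of cell $l$ that are not bad. The bad users account for at most $\varepsilon N\cdot C_0^2\varepsilon^{-1/2}$ of $S_l$, and $x_T\le C$. Hence (10) holds with $\eta=C\sqrt\varepsilon$, and Lemma 3 gives $\Phi(p,J)\le R_T+C\sqrt\varepsilon$. The original rate is thus at most $N\big(R_T+C\sqrt\varepsilon\log(1/\varepsilon)\big)$. Renaming $\varepsilon$ completes the proof. ∎

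## IV. AN OPTIMAL UNFOLDED NETWORK

The equality cases of (15) and (16) suggest the following network. Like MM, it uses one product with $H$ and one with $H^{\mathsf H}$ per stream and layer. Its other operations are diagonal scalings and additions.

> **Algorithm 1** Depth-$T$ beamforming at BS $l$
>
> **Input:** $H=H^{(l)}$, a design, and the diagonal matrices $K_t$ computed from $\omega_l$.
>
> **for** each antenna $j$ with $l(j)=l$ and $p_j>0$ **do**
>
> 1. Set $y_0=e_j$ and $v_1=H^{\mathsf H}e_j$.
> 2. For $t=1,\dots,T$, set $\xi_t=Hv_t-y_{t-1}$, then $y_t=-K_t\xi_t$, then $v_{t+1}=H^{\mathsf H}y_t+\langle K_t\rangle v_t$.
> 3. Set $w_j=v_1+\dots+v_{T+1}$.
>
> **Output:** $W_k$ with the columns $\sqrt{p_j}\,w_j$ of user $k$, padded with zeros.

**Lemma 7.** *Fix $T$ and $\eta>0$, and let $\omega_l\in[\eta,1]^{m+1}$. Put $\zeta_j=Hw_j-e_j$. For deterministic diagonal $\Theta$ with $\|\Theta\|\le C$,*

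$$
\|w_j\|^2=\partial_\lambda x_T+o(1),\qquad\zeta_j^{\mathsf H}\Theta\zeta_j=\sum_i\Theta_{ii}\,\partial_ix_T+o(1). \tag{17}
$$

*The errors tend to zero in $L^1$ as $N\to\infty$, uniformly in $j$, $\omega_l$ and $\Theta$.*

*Proof.* Define also $\xi_{T+1}=Hv_{T+1}-y_T$. Summing the recursion gives $\zeta_j=\sum_t(I-K_t)\xi_t$.

Apply Gram–Schmidt to $(y_t)$ and to $(v_t)$ to obtain queries $u_0,\hat v_1,u_1,\dots,\hat v_{T+1}$. Let $z_0,\hat\xi_1,z_1,\dots,\hat\xi_{T+1}$ be their Gaussian columns from Lemma 4. Write $\approx$ when the norm of the difference tends to zero in probability. We have $\Gamma\approx0$, and the $\nu_t$ are bounded above and away from zero. We claim

$$
v_t\approx\sqrt{\nu_t}\,z_{t-1},\qquad y_{t-1}\approx\sqrt{\nu_t}\,u_{t-1},\qquad\xi_t\approx\sqrt{\nu_t}\,\hat\xi_t.
$$

The first two relations are exact for $t=1$. Assume them up to $t$, and the third up to $t-1$. The $z_s$ are asymptotically orthonormal, so $\hat v_t\approx z_{t-1}$. The first identity in (11) gives $H\hat v_t\approx\hat\xi_t+u_{t-1}$, which is the third relation at $t$.

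For $t\le T$, it follows that $y_t\approx-\sqrt{\nu_t}K_t\hat\xi_t$. This vector has squared norm $\nu_{t+1}+o(1)$ and is asymptotically orthogonal to $y_0,\dots,y_{t-1}$. Thus $y_t\approx\sqrt{\nu_{t+1}}\,u_t$. The second identity in (11) gives

$$H^{\mathsf H}y_t\approx\sqrt{\nu_{t+1}}\,z_t+\sum_{s\le t}\hat v_s\hat\xi_s^{\mathsf H}y_t\approx\sqrt{\nu_{t+1}}\,z_t-\langle K_t\rangle v_t,$$

which completes the induction.

Now (17) holds in probability by (7) and the independence of the Gaussian columns. Convergence is uniform, because each Gaussian inner product used has variance $O(1/N)$. All quantities are bounded by a fixed polynomial in $\|H\|$, whose moments are bounded. Convergence in $L^1$ follows. ∎

**Theorem 8.** *Fix $T$ and $\varepsilon>0$. For each $N$ there is a design, independent of the fading, such that with probability tending to one the output of Algorithm 1 is feasible and satisfies $f(W)\ge N(R_T-\varepsilon)$.*

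*Proof.* Take a design of value at least $R_T-\eta$. By (6), its interference levels satisfy (10). By (7), $\sum_jJ_{j,l}\le m$. Lemma 3 therefore gives a design with prices in $[\eta,1]^{m+1}$ and value at least $R_T-C\eta$. Multiply its $p$ by $1-\eta$, which costs another $O(\eta)$.

Since $\partial_\lambda x_T\ge1$, we have $S_l\le N$. By (17), each BS uses power at most $(1-\eta)N+o(N)$, so the output is feasible with probability tending to one.

The rate of a user is at least the sum of the rates obtained when each antenna $j$ decodes stream $j$ and treats everything else as noise. Put $s_j=\rho_jp_j$ and $\epsilon_j=[\zeta_j]_j$. The signal power at antenna $j$ is $s_j|1+\epsilon_j|^2$. Its interference plus noise is at most

$$\hat F_j=1+\sum_i\rho_{j,l(i)}\,p_i\,|[\zeta_i]_j|^2.$$

Let $\bar F_j=1+\sum_l\rho_{j,l}S_l\partial_jx_T(\omega_l)$ be the design value. The function $F\mapsto\log(1+s_j/F)$ is convex. Its slope at $\bar F_j$ is $-\vartheta_j$, for a deterministic $\vartheta_j\in[0,1]$. Hence

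$$
\log\Big(1+\frac{s_j|1+\epsilon_j|^2}{\hat F_j}\Big)\ge\log\Big(1+\frac{s_j}{\bar F_j}\Big)-\vartheta_j(\hat F_j-\bar F_j)-2s_j|\epsilon_j|.
$$

Multiply by $\alpha_j$ and sum over $j$. The second term sums to $o(N)$ in $L^1$, by (17) with $\Theta=\operatorname{diag}(\alpha_j\vartheta_j\rho_{j,l})$. So does the third, by (17) with $\Theta=e_je_j^{\mathsf H}$ and $\partial_jx_T=O(1/N)$. Choosing $\eta$ small finishes the proof. ∎

Algorithm 1 has no control bits. Thus, at fixed depth and width, $o(N^2)$ bits of channel-dependent parameters bring no asymptotic gain per antenna. The freedom of the controller also lets us compare $R_T$ with the unrestricted optimum.

**Corollary 9.** *For fixed $T\ge1$ and $\varepsilon>0$, with probability tending to one,*

$$R_T-\varepsilon\le f^\star/N\le R_T+C/T^2+\varepsilon.$$

*Proof.* The left inequality follows from Theorem 8. For the right one, form the surrogate (3) at a measurably chosen global maximizer. It is concave, its maximum over the feasible set is $f^\star$, and on $\mathcal E$ its gradient is $C$-Lipschitz.

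For such a function, $T$ accelerated projected gradient steps leave a gap of at most $2C\|W^0-W^\star\|_F^2/(T+1)^2$ [22, Theorem 4.4]. Starting from zero, they reach a feasible point with $f\ge f_1\ge f^\star-C'N/T^2$. These steps have the form (4), with coefficients of size $O(\sqrt N)$. Apply Lemma 1 and Theorem 2. ∎

## V. SINGLE-CELL RESULTS

### A. The attainable SINRs

For one cell, the prices can be eliminated from (9).

**Theorem 10.** *Let $L=1$ and all $\rho_j>0$. Put $\lambda(\gamma)=\frac1N\sum_j\gamma_j/\rho_j$. Then*

$$
R_T=\sup\Big\{\frac1N\sum_j\alpha_j\log(1+\gamma_j):\ \gamma\ne0\text{ admissible},\ x_T\big(\gamma,\lambda(\gamma)\big)\le1\Big\}. \tag{18}
$$

*Proof.* A design with $S=S_1>0$ has SINRs $\gamma_j$ determined by

$$p_j=\gamma_j/\rho_j+S\gamma_j\,\partial_jx_T(\omega). \tag{19}$$

Sum over $j$, divide by $S$, and use $N/S\ge\partial_\lambda x_T(\omega)$. With (6), this gives

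$$1\ge(\gamma,\lambda(\gamma))\cdot\nabla x_T(\omega)\ge x_T(\gamma,\lambda(\gamma)).$$

Conversely, scale a feasible $\gamma$ up until its constraint is tight. Take $\omega=(\gamma,\lambda(\gamma))$ and $S=N/\partial_\lambda x_T(\omega)$, and define $p$ by (19). The equality case of (6) gives $\sum_jp_j=S$. So this is a design with SINRs $\gamma$. ∎

### B. Depth versus SNR

Now let all weights equal $1$ and all SNRs equal $\rho>0$. Let $\beta=\sum_kd_k/N$ be the stream load, and define

$$
\Delta_T=\max_{0<b\le\min(\beta,1)}b\,\min\big\{\log(1+(1-b)\rho),\ T\log(1/b)\big\}.
$$

Here $bN$ plays the role of the number of active streams. The first term in the minimum is the limit set by noise, and the second is the limit set by depth.

**Theorem 11.** *In this setting, for all $T\ge1$,*

$$\Delta_T-\log2-\frac{\log(1+\rho)}N\le R_T\le\Delta_T+2.$$

*Proof.* For the lower bound, take $b<1$ with $b\le\beta$. Give $\lfloor bN\rfloor$ streams the SINR $\gamma=\frac12\min\{(1-b)\rho,\,b^{-T}\}$. Then $\lambda\le b\gamma/\rho$, $x_0\le\lambda+b\gamma$ and $x_{t+1}\le\lambda+bx_t$. Hence

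$$x_T\le\lambda/(1-b)+b^{T+1}\gamma\le1.$$

So $R_T\ge(b-1/N)\log(1+\gamma)$, which gives the claim.

For the upper bound, take a vector $\gamma$ in (18), scaled so that $x_T=1$. Put

$$\psi(x)=\frac1N\sum_j\frac{\gamma_j}{\gamma_j+x},\qquad b_t=\psi(x_t).$$

Then $x_{t+1}=\lambda+b_tx_t\le x_t$. It follows that $0<b_0\le\dots\le b_T\le\min(\beta,1)$ and $\lambda\le1-b_T$.

The objective equals $\int_1^\infty\psi(x)\,dx/x$. The part above $x_0$ is at most $\sum_j\gamma_j/(Nx_0)\le1$. Since $\psi$ decreases and $x\psi(x)$ increases, on $[x_t,x_{t-1}]$ we have

$$\psi(x)\le\min\{b_t,\ b_{t-1}x_{t-1}/x\}.$$

The integral over this interval is therefore at most $b_t\log(x_{t-1}/x_t)$. Because $x_t\ge b_{t-1}x_{t-1}$, it is also at most

$$\int_{b_{t-1}}^1\min(b_t,s)\frac{ds}s=b_t-b_{t-1}+b_t\log(1/b_t).$$

So the objective is at most $2+\sum_{t=1}^Tb_t\sigma_t$, where $\sigma_t=\min\{\log(x_{t-1}/x_t),\log(1/b_t)\}$.

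Put $\sigma=\sum_t\sigma_t$ and $\bar b=\sum_tb_t\sigma_t/\sigma\le b_T$. It remains to show $\bar b\sigma\le\Delta_T$. As $x_0=\lambda(1+\rho)$,

$$\sigma\le\log x_0\le\log(1+(1-b)\rho)\quad\text{for all }0<b\le b_T. \tag{20}$$

If $\bar b\le1/e$, take $b=\min(b_T,1/e)$. Then $\bar b\sigma\le b\sigma$, and $\bar b\sigma\le\sum_tb_t\log(1/b_t)\le Tb\log(1/b)$. With (20), this suffices.

If $\bar b>1/e$, let $h(u)=ue^{-u}$ for $u\le1$ and $h(u)=1/e$ for $u\ge1$. This function is concave and dominates $ue^{-u}$. Since $b_t\le e^{-\sigma_t}$, Jensen's inequality gives $\bar b\sigma\le Th(\sigma/T)$. This rules out $\sigma\ge T$, so $\bar b\le e^{-\sigma/T}$, that is, $\sigma\le T\log(1/\bar b)$. Take $b=\bar b$ and use (20). ∎

**Corollary 12.** *Keep the setting of Theorem 11. In (b) and (c), let $N\to\infty$ at fixed $\beta$ first, and then let $\rho\to\infty$ with $T=T(\rho)$.*

*(a) At every SNR, $R_T\le T/e+2$.*

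*(b) If $\beta\ge1$ and $T/\log\rho\to\tau\in(0,\infty)$, then the multiplexing gain per antenna is*

$$\frac{R_T}{\log\rho}\to\begin{cases}\tau/e,&\tau\le1,\\ e^{-1/\tau},&\tau\ge1.\end{cases}$$

*(c) For $\beta<1$, the gap $f^\star/N-R_T$ stays bounded if and only if $T\ge\log\rho/\log(1/\beta)-O(1)$. For $\beta\ge1$, it stays bounded if and only if $T=\Omega(\log^2\rho)$.*

*Proof.* Part (a) follows from $b\log(1/b)\le1/e$. In (b), $\Delta_T/\log\rho$ tends to $\max_bb\min\{1,\tau\log(1/b)\}$, which has the stated value.

For (c), put $u=\log\rho$. By Corollary 9 and Theorem 11, $f^\star/N$ is within $O(1)$ of

$$\Delta_\infty=\max_{0<b\le\min(\beta,1)}b\log(1+(1-b)\rho).$$

If $\beta<1$, then $\Delta_\infty=\beta u+O(1)$, and a bounded gap forces $b=\beta-O(1/u)$. The requirement $bT\log(1/b)\ge\beta u-O(1)$ gives the stated condition. The choice $b=\beta$ shows that it suffices.

If $\beta\ge1$, write $1-b=s/u$. For $s\ge1$,

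$$b\log(1+(1-b)\rho)=u-\log u+\log s-s+O(1).$$

For $s<1$, the left side is at most $u-\log u+O(1)$. So $\Delta_\infty=u-\log u+O(1)$, and a bounded gap forces $s=O(1)$. The requirement $T\log(1/b)\ge u/2$ then gives $T=\Omega(u^2)$. Conversely, if $T\ge au^2$ for a constant $a>0$, the choice $s=\max(1,1/a)$ leaves a bounded gap. ∎

### C. An example

The massive MIMO experiment in [1] has $\beta=1/4$ and $\rho=1$, and uses $30$ layers. Take unit weights. By (18), the common SINRs $2$, $3$ and $3.2$ are attainable at depths $0$, $1$ and $2$.

At any depth, the inequality $\lambda+b_T\le1$ from the proof of Theorem 11 reads

$$\frac1N\sum_j2\sinh\big(\log(1+\gamma_j)\big)\le1.$$

Jensen's inequality gives $R_T\le\frac14\log(2+\sqrt5)$ for all $T$. Since $\log4.2/\log(2+\sqrt5)>0.99$, Corollary 9 shows that two layers of Algorithm 1 reach more than $99\%$ of the global optimum. This is a large-system statement at that load and SNR, not a simulation at $N=128$.

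## VI. CONCLUSION

For large multi-cell MIMO systems with i.i.d. Rayleigh fading and total power constraints, we have determined the best WSR per antenna attainable with $T$ layers of multiplication by the channel and its adjoint. The bound holds under arbitrary per-user processing and $o(N^2)$ bits of channel-dependent control, and a linear network attains it. In a symmetric cell, it fixes the tradeoff between depth and multiplexing gain.

The optimal coefficients come from the deterministic problem (9), which need not be solved again when the fading changes. We do not claim that (9) is convex or efficiently solvable in general. Spatially correlated fading and sharp corrections at small $N$ remain open.
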